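# Hereditarily Stable Kernels in System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convenient way to prove that a kernel is stable is to bound its absolute value by that of a known kernel. This works when the bounding kernel is diagonally square root integrable (DSRI) or integrable, but not for every stable kernel. We determine which kernels can serve as such bounds, and call them hereditarily stable. Among measurable kernels with separable reproducing kernel Hilbert space (RKHS), in discrete or continuous time, $k$ is hereditarily stable if and only if $kw$ is integrable for some kernel $w$ whose RKHS contains the unit step. Adding a rank-one DSRI kernel can destroy this property. Requiring $w$ to be bounded gives the largest cone of stable kernels that contains the integrable ones and is closed under domination. For a family of discrete-time low-pass kernels, we find the exact threshold for hereditary stability, which depends on whether the cutoff is rational. Finally, we characterize the continuous kernels that are dominated by some measurable stable kernel.

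**Keywords:** system identification; kernel-based methods; stable kernels; kernel dominancy; diagonally square root integrable kernels

## 1. Introduction

Kernel-based system identification estimates an impulse response by regularization in an RKHS [1–3]. Prior knowledge enters through the kernel, and the most basic requirement is that every element of the RKHS be BIBO stable. Kernels with this property are called stable. They have an exact operator-theoretic characterization [4], but in kernel design stability is usually checked by simpler sufficient conditions [3, 5].

The relations among these conditions have been studied in detail. Integrability of the kernel is sufficient but not necessary, in both discrete and continuous time [6, 7]. In discrete time, a finite trace is necessary but not sufficient [8]. The stronger DSRI condition was introduced in [9], and Khosravi and Smith [10] proved that it characterizes the stability of a zero-mean Gaussian process. The discrete-time covariances of stable processes that need not be Gaussian were recently characterized in [11].

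Khosravi and Smith also ordered kernels by *dominancy*: $k$ dominates $h$ if $|h|\le C|k|$. They showed that the DSRI kernels form a cone closed under domination, and used this to treat many standard kernels by comparison with a few simple ones. The integrable kernels have the same two properties. This raises a question which, to our knowledge, has not been considered: *how far does this comparison test extend, that is, which kernels dominate only stable kernels?*

In this work, we answer the question by a weighted integrability condition (Theorem 1). The resulting class is not closed under addition (Theorem 3), but it contains a largest cone that is closed under domination and includes the integrable kernels (Theorem 4). Amplitude-modulated ideal low-pass kernels separate the two new classes from each other and from the integrable and stable kernels (Theorem 5). We also determine which discrete-time kernels, and which continuous kernels on $\mathbb R_+$, are dominated by a stable kernel (Theorem 6).

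These questions are analogues, for positive-definite kernels, of finding the solid core and solid hull of a sequence space [12]. Our finite-dimensional duality is a weighted form of the one behind the Lovász theta function [13], and its shift-invariant version appears in the theory of van der Corput sets [14, 15]. The discrete-time half of Theorem 6 is essentially due to Littlewood [16] and Lust-Piquard [17]. The proofs are collected in the appendix.

## 2. Notation and Preliminaries

The time set $\mathbb T$ is $\mathbb Z_+$ with counting measure or $\mathbb R_+$ with Lebesgue measure. The measure is denoted by $\mu$, and all sets are Borel.

A *kernel* is a function $k(s,t)=\langle\phi(s),\phi(t)\rangle$ with a Borel feature map $\phi:\mathbb T\to\ell^2$. Equivalently, it is a real measurable positive-definite kernel whose RKHS $\mathscr H_k$ is separable. This covers all positive-definite kernels on $\mathbb Z_+$ and all continuous ones on $\mathbb R_+$. Products and pointwise convergent sums of kernels are kernels. We write $k_A=k\,\mathbb 1_{A\times A}$ and

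$$
\mathscr M(k)=\int k(t,t)^{1/2}\,d\mu,\qquad \|k\|_1=\iint|k|\,d\mu\,d\mu,\qquad \|k\|_{\rm s}=\sup_{\|g\|_{\mathscr H_k}\le1}\|g\|_1^2 .
$$

The kernel is *DSRI*, *integrable* or *stable* when the respective quantity is finite. These classes are denoted by $\mathscr S_{\rm DSRI}$, $\mathscr S_1$ and $\mathscr S_{\rm s}$. By the closed graph theorem, stability is the usual condition $\mathscr H_k\subseteq L^1$.

The unit ball of $\mathscr H_k$ consists of the functions $\langle x,\phi(\cdot)\rangle$ with $\|x\|\le 1$. Hence

$$
\|k\|_{\rm s}=\sup_u\iint u(s)k(s,t)u(t)\,d\mu\,d\mu, \tag{1}
$$

where $|u|\le1$ and $\int|u|\,\|\phi\|\,d\mu<\infty$. The definition and (1) give the following properties.

- **(P1)** $\|k\|_{\rm s}\le\|k\|_1\le\mathscr M(k)^2$, and $\|k\|_{\rm s}=\|k\|_1$ if $k\ge0$.
- **(P2)** $\sup_j\|k_j\|_{\rm s}\le\|\sum_jk_j\|_{\rm s}\le\sum_j\|k_j\|_{\rm s}$. Equality holds on the right if the $k_j$ are supported on disjoint squares $B_j\times B_j$.
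- **(P3)** $\|k_{A_n}\|_{\rm s}\uparrow\|k\|_{\rm s}$ if $A_n$ increases to $\mathbb T$ up to a null set.

The identity and all-ones matrices are $\mathbf I$ and $\mathbf J$. For $n$ a power of two, $\mathbf H_n$ is the Sylvester–Hadamard matrix. It is symmetric, has entries $\pm1$, and satisfies $\mathbf H_n^2=n\mathbf I$.

## 3. Hereditarily Stable Kernels

We begin with the order introduced in [10] and the notion of stability that it suggests.

**Definition 1.** A kernel $k$ *dominates* a kernel $h$ if $|h|\le C|k|$ on $\mathbb T\times\mathbb T$ for some constant $C$. We call $k$ *hereditarily stable* if every kernel that it dominates is stable. The class of these kernels is $\mathscr S_{\rm h}$, and we set

$$
\Lambda(k)=\sup\{\|h\|_{\rm s}:\ h\text{ is a kernel and }|h|\le|k|\}.
$$

By (P1), $\|k\|_{\rm s}\le\Lambda(k)\le\|k\|_1$. If $|k|$ were always a kernel, hereditary stability would coincide with integrability. The following weights account for the difference.

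**Definition 2.** A *multiplier* is a function $w$ such that $w-1$ is a kernel.

Equivalently, $w$ is a kernel whose RKHS contains the unit step with norm at most one [1]. Any kernel whose RKHS contains the unit step becomes a multiplier after rescaling. Off the diagonal, a multiplier may vanish or be negative.

**Theorem 1.** *For a kernel $k$, the following are equivalent:*

*i) $k$ is hereditarily stable;*

*ii) $\Lambda(k)<\infty$;*

*iii) $kw$ is integrable for some multiplier $w$.*

*Moreover, with the infimum taken over all multipliers,*

$$
\Lambda(k)=\inf_w\|kw\|_1. \tag{2}
$$

Thus, whenever all the kernels dominated by $k$ are stable, one absolutely convergent integral proves it. The choice $w=1$ is the integrability test. In discrete time, the diagonal multipliers are those with $w(t,t)>0$ and $\sum_t 1/w(t,t)\le1$. Minimizing over them gives $\mathscr M(k)^2$, which is the DSRI test. Block-diagonal multipliers lead to an intermediate test.

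**Corollary 2.** *For every countable partition $(B_j)$ of $\mathbb T$,*

$$
\Lambda(k)^{1/2}\le\sum_j\|k_{B_j}\|_1^{1/2}. \tag{3}
$$

## 4. Hereditary Cones of Stable Kernels

Kernels are often designed by adding simpler ones, so we next consider sums. A class of kernels is a *hereditary cone* if it is closed under addition and contains every kernel dominated by one of its members. Both $\mathscr S_{\rm DSRI}$ [10] and $\mathscr S_1$ are hereditary cones. The class $\mathscr S_{\rm h}$ is not.

**Theorem 3.** *In either time domain, there are a hereditarily stable kernel $k$ and a function $v\in L^1$ such that $k(s,t)+v(s)v(t)$ dominates an unstable kernel.*

The added kernel has rank one and is DSRI. Adding it increases the right-hand side of (3) by at most $\|v\|_1$. Therefore, this $k$ fails the test (3) for every partition, and the multipliers in Theorem 1 cannot be replaced by partitions.

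Closure under addition is restored by bounding the multiplier.

**Definition 3.** The class $\mathscr S_{\rm b}$ consists of the kernels $k$ such that $kw$ is integrable for some bounded multiplier $w$.

**Theorem 4.** *i) $\mathscr S_{\rm b}$ is a hereditary cone, and $\mathscr S_1\subseteq\mathscr S_{\rm b}\subseteq\mathscr S_{\rm h}$.*

*ii) If $k\notin\mathscr S_{\rm b}$, there is an integrable kernel $f$ such that $k+f$ dominates an unstable kernel.*

*Consequently, $\mathscr S_{\rm b}$ is the largest hereditary cone of stable kernels that contains $\mathscr S_1$.*

## 5. Low-Pass Kernels: Stability and Integrability

By (P1), the new classes can differ from $\mathscr S_1$ only through kernels that change sign. Natural candidates are the amplitude-modulated locally stationary kernels of [5], which are DSRI when the amplitude is summable [10]. We take a slowly decaying amplitude and the covariance of ideally low-pass filtered white noise.

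For $\theta\in(0,1)$, $\gamma>0$ and $s,t\in\mathbb Z_+$, let

$$
k(s,t)=v_s\,r(s-t)\,v_t,\qquad r(\tau)=\frac{\sin\pi\theta\tau}{\pi\tau},\qquad v_t=\big((t+2)\log^\gamma(t+2)\big)^{-1/2}, \tag{4}
$$

with $r(0)=\theta$. Here $\theta$ is the cutoff as a fraction of the Nyquist frequency.

**Theorem 5.** *The kernel (4) is never DSRI. It belongs to the other classes exactly under the following conditions.*

| Class | $\theta$ rational | $\theta$ irrational |
|---|---|---|
| $\mathscr S_{\rm s}$ | $\gamma>1$ | $\gamma>1$ |
| $\mathscr S_{\rm h}$ | $\gamma>1$ | $\gamma>3/2$ |
| $\mathscr S_{\rm b}$ | $\gamma>1$ | $\gamma>2$ |
| $\mathscr S_1$ | $\gamma>2$ | $\gamma>2$ |

The exponent $3/2$ has a simple interpretation. For rational $\theta$, the sequence $r$ vanishes along an arithmetic progression, and a multiplier can be concentrated there. For irrational $\theta$, it only nearly vanishes. A multiplier of height $Q$ concentrated on the near-zeros then costs about $Q+Q^{-1}\log n$ over $n$ lags, and the best choice of $Q$ gives $\sqrt{\log n}$. The threshold holds for every irrational $\theta$, with no Diophantine assumption.

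## 6. Kernels Dominated by Stable Kernels

Comparison can also prove instability. Let $\mathscr S_{\rm d}$ be the class of kernels dominated by some stable kernel. Any kernel that dominates a kernel outside $\mathscr S_{\rm d}$ is unstable. The description of this class differs between the two time domains.

**Theorem 6.** *i) (cf. [16, 17]) A kernel $k$ on $\mathbb Z_+$ belongs to $\mathscr S_{\rm d}$ if and only if*

$$
\sum_s\Big(\sum_tk(s,t)^2\Big)^{1/2}<\infty. \tag{5}
$$

*ii) A continuous kernel $k$ on $\mathbb R_+$ belongs to $\mathscr S_{\rm d}$ if and only if there is an integrable $p:\mathbb R_+\to(0,\infty)$ such that*

$$
\int_0^\infty\frac{k(s,t)^2}{p(t)}\,dt<\infty\quad\text{for every }s\ge0. \tag{6}
$$

*In ii), the dominating kernel is measurable and need not be continuous.*

Condition (5) says that the iterated kernel $\sum_uk(s,u)k(u,t)$ exists and is DSRI. Condition (6) requires no decay in $s$. For example, the Gaussian kernel $e^{-(s-t)^2}$ fails (5), but satisfies (6) with $p(t)=(1+t)^{-2}$.

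A stable kernel dominating the Gaussian kernel has infinite trace. Hence the inclusion of stable kernels in finite-trace kernels [8, 10] does not hold for measurable kernels on $\mathbb R_+$. Such a dominating kernel cannot be continuous, since it would then be positive and therefore integrable by (P1).

**Corollary 7.** *In both time domains,*

$$
\mathscr S_{\rm DSRI}\subsetneq\mathscr S_1\subsetneq\mathscr S_{\rm b}\subsetneq\mathscr S_{\rm h}\subsetneq\mathscr S_{\rm s}\subsetneq\mathscr S_{\rm d}.
$$

*On $\mathbb R_+$, each inclusion remains strict among continuous kernels.*

## 7. Conclusion

For measurable kernels with separable RKHS, domination by $k$ proves stability exactly when some multiplier makes $k$ integrable. Domination can be combined freely with the addition of integrable kernels exactly when the multiplier can be chosen bounded. Both classes lie strictly between the integrable and the stable kernels, and discrete-time low-pass kernels already distinguish them. The opposite problem, of being dominated by a stable kernel, has different answers in discrete and continuous time.

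## Appendix

### A.1 Auxiliary Results

**Lemma 8.** *Let $(B_j)$ be countably many disjoint sets with union $B$, let $w_j$ be multipliers, and let $p_j>0$ with $\sum_j p_j\le1$. The function equal to $\sum_jp_j^{-1}(w_j)_{B_j}$ on $B\times B$ and to $1$ elsewhere is a multiplier.*

*Proof.* Subtracting $1$ leaves

$$
\sum_jp_j^{-1}(w_j-1)_{B_j}+\Big(\sum_jp_j^{-1}\mathbb 1_{B_j\times B_j}-\mathbb 1_{B\times B}\Big).
$$

The bracket is a kernel because $(\sum_j x_j)^2\le\sum_j x_j^2/p_j$. ∎

**Lemma 9.** *A uniformly bounded sequence of kernels has a subsequence converging weak-star in $L^\infty(\mathbb T\times\mathbb T)$ to a kernel $h$. If $|h|\le|k|$ almost everywhere for a kernel $k$, then $h$ can be chosen so that this holds everywhere.*

*Proof.* Take a weak-star convergent subsequence and a probability measure $\nu$ equivalent to $\mu$. The associated integral operators on $L^2(\nu)$ are positive, have bounded traces, and converge weakly. Their limit is positive and has finite trace by Fatou's lemma.

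The limit function therefore equals $\sum_i\lambda_ig_i(s)g_i(t)$ almost everywhere, with $g_i$ orthonormal, $\lambda_i\ge0$ and $\sum_i\lambda_i<\infty$. The vector $\psi(t)=(\lambda_i^{1/2}g_i(t))_i$ belongs to $\ell^2$ for almost every $t$. Setting $\psi=0$ elsewhere gives a feature map for $h$.

Let $\phi$ be a feature map of $k$, and let $Z$ be the support of the image of $\nu$ under $(\phi,\psi)$. The inequality $|\langle y,y'\rangle|\le|\langle x,x'\rangle|$ is a closed condition on pairs $(x,y),(x',y')$. It holds for almost every pair, and hence on all of $Z\times Z$. Set $\psi(t)=0$ on the null set where $(\phi(t),\psi(t))\notin Z$. ∎

Fix a kernel $k$ with feature map $\phi$. Call a set $A$ *small* if $\mu(A)<\infty$ and $\phi(A)$ is totally bounded. Finite Borel measures on $\ell^2$ are tight, so there are small sets $A_n$ increasing to $\mathbb T$ up to a null set.

Given $\eta>0$, a small set of positive measure splits, up to a null set, into finitely many *$\eta$-cells*. These are sets of positive measure such that $k$ oscillates by at most $\eta$ on every product $I\times J$ of cells.

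For $\sigma\in\{0,1\}$, define

$$
\Gamma_\sigma(A)=\inf_w\Big\{\|(kw)_A\|_1+\sigma\sup_{t\in A}w(t,t)\Big\},
$$

where $w$ ranges over multipliers. This quantity increases with $A$ and is finite on small sets.

**Lemma 10.** *Let a small set $A$ of positive measure be split into $\eta$-cells. There are numbers $\delta_I\ge0$ with $\sum_I\delta_I\le\sigma$, and a kernel $h$ that is constant on each product of cells and zero elsewhere, such that*

$$
\iint h\ge\Gamma_\sigma(A),\qquad |h|\le|k|+\eta+\Delta,\qquad\text{where }\Delta=\sum_I\frac{\delta_I}{\mu(I)^2}\mathbb 1_{I\times I}.
$$

*Proof.* Put $a_{IJ}=\iint_{I\times J}|k|$. Let $\mathcal B$ be the set of symmetric matrices $X$ satisfying $|X|\le a+\operatorname{diag}(\delta)$ entrywise, for some $\delta\ge0$ with $\sum_I\delta_I\le\sigma$. This set is compact and convex.

If $W\succeq\mathbf J$, the function equal to $W_{IJ}$ on $I\times J$ and to $1$ elsewhere is a multiplier. Thus

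$$
\max_{X\in\mathcal B}\operatorname{tr}(XW)=\sum_{I,J} a_{IJ}|W_{IJ}|+\sigma\max_IW_{II}\ge\Gamma_\sigma(A).
$$

On the other hand, $\inf_{W\succeq\mathbf J}\operatorname{tr}(XW)$ equals $\sum_{I,J} X_{IJ}$ if $X\succeq0$, and $-\infty$ otherwise. By the minimax theorem [19], some positive semidefinite $X\in\mathcal B$ has $\sum_{I,J} X_{IJ}\ge\Gamma_\sigma(A)$. Take $h=X_{IJ}/(\mu(I)\mu(J))$ on $I\times J$. ∎

We pass from discrete to continuous time by a device similar to those in [7, 10]. For a kernel $k$ on $\mathbb Z_+$, let

$$
k^\sharp(s,t)=4\sin^2(\pi s)\sin^2(\pi t)\,k(\lfloor s\rfloor,\lfloor t\rfloor). \tag{7}
$$

This kernel is continuous. The map $k\mapsto k^\sharp$ preserves sums, rank, dominancy, $\mathscr M$, $\|\cdot\|_1$ and $\|\cdot\|_{\rm s}$. A multiplier $w$ lifts to the multiplier $w(\lfloor s\rfloor,\lfloor t\rfloor)$, with the same supremum and the same value of $\|kw\|_1$.

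### A.2 Proofs of Theorem 1 and Corollary 2

Clearly ii) implies i). If $\Lambda(k)=\infty$, choose kernels $h_n$ with $|h_n|\le|k|$ and $\|h_n\|_{\rm s}\ge4^n$. By (P2), $\sum_{n\ge1}2^{-n}h_n$ is an unstable kernel dominated by $k$. So i) implies ii), and it remains to prove (2).

Let $h$ be a kernel with $|h|\le|k|$, and let $w$ be a multiplier. Since $h(w-1)$ is a kernel,

$$
\|h\|_{\rm s}\le\|hw\|_{\rm s}\le\|hw\|_1\le\|kw\|_1 .
$$

This proves one inequality in (2). For the other, assume $\Lambda(k)<\infty$.

*Small sets.* We claim that $\Gamma_0(A)\le\Lambda(k_A)$ for every small $A$. This is trivial if $\mu(A)=0$. Otherwise, apply Lemma 10 with $\sigma=0$ and $\eta=1/n$. The resulting kernels are uniformly bounded and supported on $A\times A$. Lemma 9 gives a kernel $h$ with $|h|\le|k_A|$ and $\iint h\ge\Gamma_0(A)$. The claim follows from (1) with $u=\mathbb 1_A$.

*Tails.* By (P2), $\Lambda(k_{A_n})+\Lambda(k_{\mathbb T\setminus A_n})\le\Lambda(k)$. By (P3), $\Lambda(k_{A_n})\to\Lambda(k)$. Hence $\Lambda(k_{\mathbb T\setminus A_n})\to0$.

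*Gluing.* Fix $\varepsilon\in(0,1)$ and pass to a subsequence with $\Lambda(k_{\mathbb T\setminus A_j})\le\varepsilon^24^{-j}$ for $j\ge1$. Put $B_0=A_1$ and $B_j=A_{j+1}\setminus A_j$. These sets are small, so there are multipliers $w_j$ with

$$
\|(kw_0)_{B_0}\|_1\le\Lambda(k)+\varepsilon,\qquad \|(kw_j)_{B_j}\|_1\le2\varepsilon^24^{-j}\quad(j\ge1).
$$

Lemma 8, with $p_0=1-\varepsilon$ and $p_j=\varepsilon2^{-j}$, gives a multiplier $w$ such that

$$
\|kw\|_1\le\frac{\Lambda(k)+\varepsilon}{1-\varepsilon}+2\varepsilon .
$$

Letting $\varepsilon\to0$ proves (2).

For Corollary 2, let $|h|\le|k|$ and let $g$ be in the unit ball of $\mathscr H_h$. Then $g\mathbb 1_{B_j}$ is in the unit ball of the RKHS of $h_{B_j}$. By (P1), $\|g\mathbb 1_{B_j}\|_1\le\|k_{B_j}\|_1^{1/2}$. Summing over $j$ gives (3). ∎

### A.3 Proof of Theorem 3

By (7), it suffices to treat discrete time. We construct one finite block for each large integer $j$.

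*A positive semidefinite matrix.* Let $m=4^j$ and $d=m^4$. Let $V=\{x\in\{\pm1\}^d:\prod_i x_i=1\}$, a group of order $N=2^{d-1}$ under coordinatewise multiplication. Put $S(x)=\sum_i x_i$ and $E=\{x\in\{\pm1\}^d:S(x)=-m\}$. Since $(d+m)/2$ is even, $E\subset V$. Define

$$
F(x)=\mathbb 1_{\{(1,\dots,1)\}}(x)+\frac d{|E|}\mathbb 1_E(x)+\frac{2m^3}N\sin\frac{S(x)}{m^2},\qquad X=[F(xy)]_{x,y\in V}.
$$

Every character of $V$ is a product of $l\le d/2$ distinct coordinates. Let $\kappa_l$ be its average over $E$. The corresponding eigenvalue of $X$ is

$$
1+d\kappa_l+2m^3(f_l+f_{d-l}),\qquad f_l=\operatorname{Im}(\mathrm i^l)\sin^l(m^{-2})\cos^{d-l}(m^{-2}).
$$

We evaluate it in four cases, as $j\to\infty$.

- For $l=0$, it equals $1+d$.
- For $l=1$, we have $\kappa_1=-m/d$, and it equals $1+(2e^{-1/2}-1+o(1))m>0$.
- For $l=2$, we have $\kappa_2=(m^2-d)/(d(d-1))$, and it equals $(m^2-1)/(d-1)>0$.
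- For $3\le l\le d/2$, Parseval's identity on the full cube and Stirling's formula give $\binom dl\kappa_l^2\le2^d/|E|=O(d^{1/2})$. Hence $d\kappa_l=O(d^{-1/4})$ uniformly in $l$. Also $|f_l|+|f_{d-l}|\le2m^{-6}$, so the eigenvalue is $1+o(1)$.

Thus, for large $j$, the matrix $X$ is positive semidefinite and has row sums $1+d$.

*The blocks.* Let $A=[\mathbb 1_E(xy)]_{x,y\in V}$ and $c=1/(dN)$. For $n$ a power of two, define matrices indexed by $V\times\{1,\dots,n\}$, and a number $\nu>0$, by

$$
K=\frac cn\Big(\mathbf I+\frac{A\otimes\mathbf H_n}{N\sqrt n}\Big),\qquad G=\frac cn\mathbf I+\frac c{n^2}(X-\mathbf I)\otimes\mathbf J,\qquad \nu^2=\frac{2m^3c}{Nn^2}.
$$

Since $\|A\|\le N$, we have $K\succeq0$. Also

$$
G=\frac c{n^2}X\otimes\mathbf J+\frac cn\,\mathbf I\otimes(\mathbf I-\mathbf J/n)\succeq0,
$$

and the entries of $G$ sum to $cN(1+d)\ge1$.

At entries with $xy\notin E$, the definition of $F$ gives $|G|\le K+\nu^2$. At entries with $xy\in E$, we have $|K|=c/(Nn^{3/2})$, whereas $G$ and $\nu^2$ are $O(n^{-2})$ for fixed $j$. Choose $n$ so large that $|G|\le|K+\nu^2|$ at every entry.

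Let $Z$ have entry $S(xy)/m$ at the position $((x,a),(y,b))$. This is a Gram matrix, and $1+Z$ vanishes when $xy\in E$. The entrywise product of $K$ and $1+Z$ is therefore diagonal, with trace $(1+m^3)/d\le2/m$.

*Assembly.* Place the blocks on consecutive intervals of $\mathbb Z_+$. Let $k=\bigoplus_jK_j$ and $w=1+\bigoplus_jZ_j$, and let $v$ equal $\nu_j$ on the $j$th interval. Then

$$
\|kw\|_1\le\sum_j2\cdot4^{-j}<\infty,\qquad \|v\|_1=\sum_j(2\cdot4^{-j})^{1/2}<\infty .
$$

So $k\in\mathscr S_{\rm h}$ by Theorem 1. The kernel $k(s,t)+v(s)v(t)$ dominates $\bigoplus_jG_j$, which is unstable by (1) and (P2). ∎

### A.4 Proof of Theorem 4

Part i) The inclusions follow from the choice $w=1$ and Theorem 1, and closure under domination is immediate. If $w_1,w_2$ are bounded multipliers for $k_1,k_2$, then $w_1w_2$ is a bounded multiplier and $(k_1+k_2)w_1w_2$ is integrable.

Part ii) Suppose first that $\sup_n\Gamma_1(A_n)<C<\infty$. Choose multipliers $w_n$ for which the expression defining $\Gamma_1(A_n)$ is below $C$. By Lemma 9, used with the constant kernel $C$, a subsequence of $(w_n-1)_{A_n}$ converges weak-star to a bounded kernel $z$. Testing against $|k_{A_m}|\operatorname{sign}(1+z)\in L^1$ gives $\|(k(1+z))_{A_m}\|_1\le C$ for every $m$. Hence $k\in\mathscr S_{\rm b}$.

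Now let $k\notin\mathscr S_{\rm b}$, so that $\Gamma_1(A_n)\to\infty$. For $n>m$, Lemma 8 gives

$$
\Gamma_1(A_n)\le2\Gamma_1(A_m)+2\Gamma_1(A_n\setminus A_m).
$$

There are therefore disjoint small sets $B_j$ with $\Gamma_1(B_j)\ge2^j$ for $j\ge1$. They have positive measure, since $\Gamma_1\le1$ on null sets.

Apply Lemma 10 to $B_j$, with $\sigma=1$ and $\eta=2^{-j}\mu(B_j)^{-2}$, to obtain $h_j$ and $\Delta_j$. Let $\epsilon_{IJ}$ be the sign of $\iint_{I\times J}k$, with zero counted as positive. Then $\epsilon_{II}=1$. On $I\times J$ we have $\epsilon_{IJ}k\ge-\eta$, and hence $\epsilon_{IJ}k\ge|k|-2\eta$. Define

$$
f_j=2^{-j}\Delta_j+3\eta\sum_I\frac{\mu(B_j)}{\mu(I)}\mathbb 1_{I\times I}+3\eta\sum_{I\ne J}\epsilon_{IJ}\mathbb 1_{I\times J}.
$$

The matrix $[\iint_{I\times J}f_j]$ is symmetric and diagonally dominant with positive diagonal, so $f_j$ is a kernel. Moreover, $\|f_j\|_1\le7\cdot2^{-j}$. On every product of cells,

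$$
|k+f_j|\ge\epsilon_{IJ}(k+f_j)\ge|k|+\eta+2^{-j}\Delta_j\ge2^{-j}|h_j|.
$$

Thus $f=\sum_j f_j$ is integrable, and $k+f$ dominates $\sum_j2^{-j}h_j$. The latter kernel is unstable by (1) and (P2), because $\iint2^{-j}h_j\ge1$ for every $j$.

Finally, a hereditary cone containing both $\mathscr S_1$ and this $k$ contains $k+f$, and hence an unstable kernel. ∎

### A.5 Proof of Theorem 5

The kernel is not DSRI because $\sum_t v_t=\infty$.

*Stability.* The Toeplitz matrix $[r(s-t)]$ is a positive contraction, since its symbol is the indicator of an arc. So (1) gives $\|k\|_{\rm s}\le\sum_t v_t^2$. Averaging (1) over finitely supported random signs gives $\|k\|_{\rm s}\ge\theta\sum_t v_t^2$. Hence stability is equivalent to $\gamma>1$.

*Integrability.* For large $t$,

$$
\sum_{s<t}v_s|r(t-s)|\asymp v_t\log t.
$$

The lower bound follows from $v_s\ge v_t$ and $|\sin\pi\theta\tau|+|\sin\pi\theta(\tau+1)|\ge\sin\pi\theta$. For the upper bound, use $v_s=O(v_t)$ when $s\ge t/2$. When $s<t/2$, use $|r(t-s)|\le1/t$ and $\sum_{s<t}v_s=O(tv_t)$. Hence integrability is equivalent to $\gamma>2$.

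*Rational cutoff.* If $\theta=a/q$, let $w(s,t)=q$ when $q$ divides $s-t$, and $w(s,t)=0$ otherwise. This is a bounded multiplier by Lemma 8, and $\|kw\|_1=q\theta\sum_t v_t^2$. This completes the rational column.

From now on, $\theta$ is irrational and $|x|_*$ denotes the distance from $x$ to $\mathbb Z$. We use two standard facts [20]. If $a/q$ is a continued-fraction convergent of $\theta$ and $q'>q$ is the next denominator, then

$$
\Big|\theta-\frac aq\Big|<\frac1{qq'},\qquad |m\theta|_*>\frac1{2q'}\quad\text{for integers }0<|m|<q'. \tag{8}
$$

*Sufficiency of $\gamma>3/2$.* We claim that, for integers $Q\ge2$ and $n\ge1$,

$$
\sum_{1\le\tau\le n,\ |\theta\tau|_*<1/Q}|r(\tau)|\le C\Big(1+\frac{\log n}{Q^2}\Big) \tag{9}
$$

with an absolute constant $C$. Choose consecutive denominators $q\le Q/2<q'$, and note that $|r(\tau)|\le|\theta\tau|_*/\tau$.

First let $\tau\le q'/2$. If $q$ does not divide $\tau$, then $|\theta\tau|_*\ge1/(2q)\ge1/Q$, so $\tau$ does not occur in the sum. If $q$ divides $\tau$, then $|r(\tau)|\le1/q'$. These terms contribute at most $1/2$.

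Next, for $l\ge0$, consider $(l+\frac12)q'<\tau\le(l+\frac32)q'$. By (8), at most $4q'/Q+1\le6q'/Q$ of these integers occur in the sum. Each contributes at most $1/(Q(l+\frac12)q')$. Summing over $l\le n$ proves (9).

For $j\ge0$, let $I_j=\{t:2^j\le\log_2(t+2)<2^{j+1}\}$ and $Q_j=\lceil2^{1+j/2}\rceil$. For $0\le l<Q_j$, let $B_{j,l}$ consist of those $t\in I_j$ for which the fractional part of $\theta t$ lies in $[l/Q_j,(l+1)/Q_j)$. By (9) and $2v_sv_t\le v_s^2+v_t^2$,

$$
\sum_l\|k_{B_{j,l}}\|_1=O\Big(\sum_{t\in I_j}v_t^2\Big)=O\big(2^{j(1-\gamma)}\big).
$$

The Cauchy–Schwarz inequality gives $\sum_l\|k_{B_{j,l}}\|_1^{1/2}=O(2^{j(3/2-\gamma)/2})$. This is summable in $j$ when $\gamma>3/2$, and Corollary 2 applies.

*A comparison sequence.* Let $q\ge6$ be a convergent denominator, let $L\ge q^2$, and put $\rho=1-e^{-L}$. Define

$$
\lambda(x)=\sum_{\tau\ge1}\frac{\rho^\tau}\tau\cos2\pi\tau x=-\log|1-\rho e^{2\pi\mathrm ix}|,\qquad F(x)=\frac1{q^2}\sum_{m,m'=0}^{q-1}\cos2\pi(m-m')x.
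$$

Then $-\log2\le\lambda\le L=\lambda(0)$. Since $|1-\rho e^{2\pi\mathrm ix}|\ge2\sqrt\rho\,|\sin\pi x|$, we also have $\lambda(x)\le\log2q$ when $|x|_*\ge1/(4q)$. Moreover, $0\le1-F(x)\le2q|\sin\pi x|$, because $|\sin\pi mx|\le|m||\sin\pi x|$ for integers $m$. Set

$$
c(0)=\frac{3L}{q^2},\qquad c(\tau)=\frac{(1-F(\theta\tau))\,\rho^{|\tau|}}{2q|\tau|}\quad(\tau\ne0).
$$

Then $0\le c(\tau)\le\pi|r(\tau)|$ for $\tau\ne0$, and

$$
\sum_{\tau\ne0}c(\tau)e^{2\pi\mathrm i\tau x}=\frac1q\Big[\lambda(x)-\frac1{q^2}\sum_{m,m'}\lambda\big(x+(m-m')\theta\big)\Big]. \tag{10}
$$

For fixed $m'$, the $q$ arguments in the last sum are more than $1/(2q)$ apart modulo one, by (8). At most one of them is within $1/(4q)$ of an integer. The average in (10) is therefore at most $L/q+\log2q\le2L/q$.

It follows that (10) is at least $\lambda(x)/q-2L/q^2\ge-3L/q^2$. So $c$ has a nonnegative Fourier series, and $c(s-t)$ is a kernel. At $x=0$, the terms with $|\tau|>e^L$ contribute at most $1/q$. Hence

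$$
\sum_{0<|\tau|\le e^L}c(\tau)\ge\frac Lq-\frac{2L}{q^2}-\frac1q\ge\frac L{2q}. \tag{11}
$$

*Necessity.* Let $I=[e^L,e^{3L}]\cap\mathbb Z$, and let $h$ be the kernel $v_sc(s-t)v_t$ restricted to $I\times I$. By (11) and the monotonicity of $v$,

$$
\sum_{s,t}h(s,t)\ge\frac L{2q}\sum_{e^L\le t\le e^{2L}}v_{2t}^2\ge c_1\frac{L^{2-\gamma}}q,\qquad \sum_th(t,t)\le c_2\frac{L^{2-\gamma}}{q^2},
$$

where $c_1,c_2>0$ depend only on $\gamma$.

Suppose that $kw$ is integrable for a multiplier $w$. Then $\varepsilon_L=\|(kw)_I\|_1$ tends to zero as $L\to\infty$. Since $h(w-1)$ is a kernel,

$$
c_1\frac{L^{2-\gamma}}q\le\sum_{s,t}h(s,t)w(s,t)\le\sum_th(t,t)w(t,t)+\pi\varepsilon_L. \tag{12}
$$

Take $L=q^2$. Then $h(t,t)=3k(t,t)/\theta$ on $I$, so (12) gives $c_1q^{3-2\gamma}\le(\pi+3/\theta)\varepsilon_{q^2}$. Letting $q\to\infty$ through the convergent denominators yields $\gamma>3/2$.

If, in addition, $w$ is bounded by $C$, fix a denominator $q\ge\max\{6,2Cc_2/c_1\}$. Then (12) gives $c_1L^{2-\gamma}/(2q)\le\pi\varepsilon_L$, and letting $L\to\infty$ yields $\gamma>2$. Since $\mathscr S_1\subseteq\mathscr S_{\rm b}$, this completes the table. ∎

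### A.6 Proof of Theorem 6

**Part i), necessity.** Let $h$ be stable and let $\epsilon_t$ be independent random signs. Khintchine's inequality, the Cauchy–Schwarz inequality and (1) give

$$
\sum_{s\le n}\Big(\sum_{t\le n}h(s,t)^2\Big)^{1/2}\le\sqrt2\,\mathbb E\sum_{s\le n}\Big|\sum_{t\le n}h(s,t)\epsilon_t\Big|\le\sqrt2\,\|h\|_{\rm s}.
$$

So (5) holds for $h$, and hence for every kernel that it dominates.

**Part i), sufficiency.** We need a symmetric version of Lust-Piquard's theorem [17]. We prove it by Bang's sign-maximization method, which Nazarov applied to coefficient problems in [18].

**Lemma 11.** *Let $A$ be a finite or infinite real symmetric matrix with zero diagonal and rows of Euclidean norm at most one. There is a real symmetric $B$ with operator norm at most $\pi$ and $|B_{st}|\ge|A_{st}|$ for all $s,t$.*

*Proof.* By a diagonal argument, we may assume that $A$ is finite. Let $\Psi'=\arctan$, and let $X$ maximize $\operatorname{tr}\Psi(X)$ among symmetric matrices with $|X_{st}|=|A_{st}|$. Fix $s\ne t$, and put $x=X_{st}$ and $E=e_se_t^{\mathsf T}+e_te_s^{\mathsf T}$. For $0\le u\le2$, let $Y=X-uxE$ and $\varphi(u)=\operatorname{tr}\Psi(Y)$.

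The rows of $Y$ have norm at most one. By Jensen's inequality, $R=(\mathbf I+Y^2)^{-1/2}$ has diagonal entries at least $2^{-1/2}$. From $|\sin z|\le|z|$ we obtain

$$
\frac{\arctan a-\arctan b}{a-b}\ge\frac1{\sqrt{1+a^2}\sqrt{1+b^2}}.
$$

The divided-difference formula for the second derivative of a trace function now gives

$$
\varphi''(u)\ge x^2\operatorname{tr}(RERE)=2x^2(R_{ss}R_{tt}+R_{st}^2)\ge x^2.
$$

By maximality, $0\ge\varphi(2)-\varphi(0)\ge-4x(\arctan X)_{st}+2x^2$. Hence $B=2\arctan X$ has the required properties. ∎

Assume (5), discard the zero rows and columns of $k$, and put

$$
\rho_s=\Big(\sum_tk(s,t)^2\Big)^{1/2},\qquad p_s=\rho_s+\sum_t\frac{k(s,t)^2}{\rho_t}.
$$

Then $\sum_s p_s=2\sum_s\rho_s<\infty$. Since $p_t\ge\rho_t$, the off-diagonal part of $[k(s,t)/\sqrt{p_sp_t}]$ satisfies the assumptions of Lemma 11. With the resulting $B$, define the kernel

$$
h(s,t)=\sqrt{p_sp_t}\,\big((\pi+1)\mathbf I+B\big)_{st}.
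$$

It satisfies $|h|\ge|k|$ off the diagonal, and $h(s,s)\ge p_s\ge k(s,s)$. By (1), $\|h\|_{\rm s}\le(2\pi+1)\sum_s p_s<\infty$.

**Part ii), necessity.** We use the Grothendieck–Maurey factorization theorem [21]: for every bounded operator $U$ from a Hilbert space into $L^1(\mathbb R_+)$, there is an integrable $p>0$ such that $U$ is bounded into $L^2(dt/p)$. Let $h$ be a stable kernel dominating $k$, and apply this to the inclusion $\mathscr H_h\to L^1$. Every section $h(s,\cdot)$ belongs to $\mathscr H_h$, so (6) follows.

**Part ii), sufficiency.** Round the values of $p$ up to integer powers of two. Partition $\mathbb R_+$ into nonempty bounded sets $T_1,T_2,\dots$ on each of which $p$ is constant and the integral in (6) is a bounded function of $s$. Write $T_{<j}=\bigcup_{i<j}T_i$ and $T_{>j}=\bigcup_{i>j}T_i$.

*Cells.* By uniform continuity on bounded sets, each $T_j$ splits into finitely many nonempty cells $J$ such that

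$$
b(s,J):=\sup_{t'\in J}|k(s,t')|\le|k(s,t)|+p(t)\qquad(s\in T_{<j},\ t\in J).
$$

For a cell of positive measure, put $\beta_J=p|_J/\mu(J)$. For $s\in T_{<j}$, we then have

$$
\frac{b(s,J)^2}{\beta_J}\le2\int_J\Big(\frac{k(s,t)^2}{p(t)}+p(t)\Big)dt.
$$

For the null cells of $T_j$, choose $\beta_J$ so large that their terms $b(s,J)^2/\beta_J$ sum to at most $2^{-j}$ for all $s\in T_{<j}$. It follows that

$$
c_i:=\sup_{s\in T_i}\sum_{J\subset T_{>i}}\frac{b(s,J)^2}{\beta_J}<\infty,\qquad \sum_J\beta_J\mu(J)^2=\|p\|_1.
$$

For each power of two $n$, choose a Borel labelling $a=a_n:\mathbb R_+\to\{1,\dots,n\}$ that splits every cell into $n$ parts of equal measure.

*Off-diagonal blocks.* Fix $i$ and $n$. Define a kernel $h_i$ by the feature map that vanishes on $T_{<i}$ and is otherwise given by

$$
\begin{aligned}
\psi(s)&=n^{1/4}\sum_{J\subset T_{>i}}\beta_J^{-1/2}\,b(s,J)\,e_J\otimes e_{a(s)}, &&s\in T_i,\\
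\psi(t)&=n^{-1/4}\beta_J^{1/2}\,e_J\otimes\mathbf H_ne_{a(t)}, &&t\in J\subset T_{>i}.
\end{aligned}
$$

Here $(e_J)$ is an orthonormal family indexed by the cells. For $s\in T_i$ and $t\in J\subset T_{>i}$, we have $|h_i(s,t)|=b(s,J)\ge|k(s,t)|$.

Within $T_i$, points with different labels have orthogonal features. Within $T_{>i}$, the same holds for points with different cells or different labels. Therefore

$$
\|(h_i)_{T_i}\|_1\le\frac{c_i\,\mu(T_i)^2}{\sqrt n},\qquad \|(h_i)_{T_{>i}}\|_1\le\frac{\|p\|_1}{\sqrt n}.
$$

By Corollary 2, we can choose $n$, depending on $i$, so that $\|h_i\|_{\rm s}\le2^{-i}$.

Only $h_1,\dots,h_j$ have nonzero features on $T_j$. Hence $f=\sum_i h_i$ is a stable kernel, bounded on each $T_j\times T_j$. On $T_i\times T_j$ with $i<j$, only $h_i$ contributes, so $|f|\ge|k|$ there.

*Diagonal blocks.* Let $C_j=\sup_{T_j\times T_j}(|k|+|f|)$. For $n\ge4$, define

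$$
g_j(s,t)=C_j\,(\sqrt n\,\mathbf I+\mathbf H_n)_{a(s),a(t)}\,\mathbb 1_{T_j\times T_j}(s,t).
$$

This is a kernel with $|g_j|\ge C_j$ on $T_j\times T_j$. By (1), $\|g_j\|_{\rm s}\le2C_j\mu(T_j)^2/\sqrt n$, which is at most $2^{-j}$ for a suitable $n$ depending on $j$. The kernel $f+\sum_jg_j$ is stable by (P2), and its absolute value is at least $|k|$ everywhere. ∎

### A.7 Proof of Corollary 7

The inclusions follow from (P1), Theorem 4 and the definitions. In discrete time, Theorem 5 shows that the first four are strict. A kernel in $\mathscr S_{\rm s}\setminus\mathscr S_{\rm h}$ dominates an unstable kernel, so the fifth is strict as well.

The map (7) transfers these examples to continuous kernels on $\mathbb R_+$. It preserves membership in $\mathscr S_{\rm h}$ and $\mathscr S_{\rm b}$ because multipliers lift. It preserves non-membership because the unstable kernels in Definition 1 and Theorem 4 ii) lift, together with the integrable kernel $f$. ∎
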